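\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{On the Item Symmetries that Make Near-Optimal\\ Auctions for Additive Bidders Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine which symmetries among the items make near-optimal auction design tractable, for a constant number of independent additive bidders. Let $G$ be any group of permutations of the $n$ items. Suppose that each bidder's values are bounded, arbitrarily correlated across items, and distributed invariantly under $G$. From generators of $G$ and an accuracy parameter $T$ we compute, in polynomial time, an \emph{effective number of items} $\nu(G,T)$.

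For $m$ bidders, an exactly Bayesian incentive compatible mechanism with additive error $O(\sqrt{m/T})$ can be found from samples in time $\mathrm{poly}(n,m,T^\nu)$. Errors are relative to the sum of the items' value bounds. Conversely, for suitable bounds (all equal if $G$ is transitive), error $T^{-O(1)}$ requires $T^{\nu-O(1)}$ samples, even with one bidder and unlimited computation. Hence a family of groups admits a PTAS for all invariant bounds and priors if and only if $\nu=O(\log n)$ for every fixed $T$. Whenever symmetry allows polynomially many samples, it also allows polynomial time.

Behind these results is a structure theorem for arbitrary permutation groups. After a small fraction of the items is discarded, every group contains the symmetries of a nested \emph{catalog} of interchangeable categories. Up to a polynomial change in accuracy, these symmetries alone compress the space of valuations as much as the whole group does.
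\end{abstract}

\section{Introduction}\label{sec:intro}

Which regularities of a market make it possible to design a good auction for it? With one item and independent bidders none is needed, as Myerson's auction~\cite{Mye} is optimal for every prior. With many items the situation is different. An optimal Bayesian incentive compatible (BIC) auction for additive bidders can be computed in time polynomial in the number of bidder types~\cite{CDW}, but that number is usually exponential in the number of items. Dughmi, Han and Nisan~\cite{DHN} showed that, when values are correlated across items, even a near-optimal mechanism for one bidder can require exponentially many samples to learn and exponentially many bits to write down.

One way around this is to assume that the items are independent. Then polynomially many samples suffice for approximately truthful near-optimal auctions~\cite{GW}, and Lin, Shi and Xie~\cite{LSX} recently gave an efficient approximation scheme for one additive buyer. Approximation is needed, since exact optimization is \#P-hard even for i.i.d.\ items~\cite{LLW}.

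A second way, which permits correlation, is to assume \emph{symmetry}. Daskalakis and Weinberg~\cite{DW} proved that an optimal mechanism can be chosen to inherit every symmetry of the prior, whatever the group of symmetries may be. They derived a polynomial-time approximation scheme (PTAS) for a constant number of bidders when the prior is invariant under \emph{all} permutations of the items, or all permutations within a constant number of categories. Later work on the fully symmetric case treats many bidders~\cite{CDW} and relates it to the sale of identical objects~\cite{BM}. Kothari et al.~\cite{KMSSW} define menu complexity relative to an arbitrary group, and their algorithms use products of symmetric groups. So the symmetrization theorem covers every group, while the algorithms cover very few. To our knowledge, it was not known which other groups help. We study the question for all groups at once.

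\medskip\noindent\framebox{\begin{minipage}{0.97\textwidth}
\textbf{The BIC $G$-invariant problem.} The input consists of generators of a group $G\le S_n$, a \emph{scale vector} $\omega\in\mathbb{R}^n_{\ge0}$ that is constant on the orbits of $G$, and sample access to the priors of $m$ independent additive bidders. Each prior is a $G$-invariant distribution on $\prod_j[0,\omega_j]$. Put $W=\sum_j\omega_j>0$. A solution with \emph{error} $\epsilon$ is a BIC, individually rational mechanism whose expected revenue is within $\epsilon W$ of the best possible.
\end{minipage}}

\medskip Natural markets have quite different groups.
\begin{itemize}
\item \emph{Nested symmetry.} A store carries caps of many teams from many leagues. Its prior is unchanged by renaming leagues, teams within a league, or caps within a team. It is far from fully symmetric, since a fan likes the caps of one team.
\item \emph{Crossed symmetry.} A publisher sells $b$ titles in $a$ formats. Titles can be renamed, and so can formats. The group is $S_a\times S_b$, acting on $ab$ items.
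\item \emph{Cyclic symmetry.} The items are time slots, and demand is stationary.
\end{itemize}
In all three markets any two items look alike. Our main result says that every group behaves like a certain number $\nu$ of unrelated items, and this number tells the three apart.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Given generators of any $G\le S_n$ and an integer $T\ge64$, one can compute in polynomial time a number $\nu=\nu(G,T)\in[1,n]$ such that:
\begin{enumerate}
\item For every scale vector and every $m$, the BIC $G$-invariant problem can be solved with error $c\sqrt{m/T}$, using $\mathrm{poly}(n,m,T^\nu)$ time and samples.
\item There is a scale vector, all ones if $G$ is transitive, for which error $T^{-c}$ requires at least $T^{\nu-c}$ samples, even with one bidder and unlimited computation. For the same scale vector, a family of one-bidder mechanisms that contains one of error $T^{-c}$ for every $G$-invariant prior has at least $2^{T^{\nu-c}}$ members.
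\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main} We comment on the scope of the theorem.
\begin{itemize}
\item The mechanism of part 1 is exactly BIC and ex-post individually rational. Like that of~\cite{DW}, it draws samples while it runs. Its revenue is an expectation over all samples. Part 2 counts samples drawn at run time too, and assumes that payments lie in $[0,W]$.
\item The two parts concern polynomially related accuracies. This does not matter for the existence of a PTAS.
\item If $G$ is intransitive, part 2 chooses the relative scales of the orbits. A particular scale vector may be easier, because orbits of small total scale can be ignored.
\item Part 1 is for additive bidders. We do not extend it to the demand constraints of~\cite{DW}. For transitive $G$, part 2 holds under any demand bound $C\le n$, with $C$ in place of $W$.
\end{itemize}
\end{remark}

Let $\Cov(G,\epsilon)$ be the least $N$ such that, for every scale vector, the $G$-images of some $N$ vectors come within $\ell_1$-distance $\epsilon W$ of every point of $\prod_j[0,\omega_j]$.

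\begin{corollary}[Classification]\label{cor:class}
For groups $G_n\le S_n$, the following statements about the BIC $G_n$-invariant problem, over all scale vectors, are equivalent.
\begin{enumerate}
\item[(i)] For every constant number of bidders there is a PTAS with additive error.
\item[(ii)] For one bidder and every fixed error, $\mathrm{poly}(n)$ samples suffice.
\item[(iii)] $\nu(G_n,T)=O(\log n)$ for every fixed $T$.
\item[(iv)] $\Cov(G_n,\epsilon)\le\mathrm{poly}(n)$ for every fixed $\epsilon>0$.
\end{enumerate}
\end{corollary}

The criterion gives sharp answers for the markets above.

\begin{corollary}[Examples]\label{cor:ex}
Consider a constant number of additive bidders with values in $[0,1]$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $G$ is the automorphism group of the complete $a$-ary tree of depth $d$, acting on its $n=a^d$ leaves, there is a PTAS if and only if $\log^*n-d\to\infty$.
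\item[(b)] If $G=S_a\times S_b$ with $a\le b$ and $n=ab$, there is a PTAS if and only if $a=o(\log\log n)$.
\item[(c)] If $G$ is solvable (for instance cyclic), or primitive and different from $A_n$ and $S_n$, then some constant error requires $2^{\Omega(n)}$ samples.
\end{enumerate}
\end{corollary}

Boundedness can be replaced by the monotone hazard rate (MHR) condition on the marginals, and the guarantee then becomes multiplicative.

\begin{corollary}[Multiplicative approximation]\label{cor:mhr}
Let $G_n$ satisfy the conditions of Corollary~\ref{cor:class}. For independent additive bidders with $G_n$-invariant priors and MHR marginals, a BIC mechanism with a $1-\epsilon$ fraction of the optimal revenue can be computed in polynomial time for every fixed $\epsilon>0$. This holds for a constant number of bidders, and for any number of identically distributed bidders.
\end{corollary}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} outlines the proof. Sections~\ref{sec:catalog} and~\ref{sec:count} prove the structure theorem. Sections~\ref{sec:alg} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}. Appendix~\ref{app:group} contains two group-theoretic proofs, and Appendix~\ref{app:cor} proves the corollaries.

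\section{Preliminaries and notation}\label{sec:prelim}

A permutation acts on vectors by $(gv)_{g(j)}=v_j$. Logarithms are to base $2$, and $\ell=\log T\ge6$. We call $\prod_j[0,\omega_j]$ \emph{the box}. Bidder $i$ has prior $\D_i$. When she reports $v$ and the others report truthfully, she receives item $j$ with probability $x_i(v)_j$ and pays $p_i(v)$ in expectation.

\begin{definition}
A mechanism is \emph{BIC} if $v\cdot x_i(v)-p_i(v)\ge v\cdot x_i(v')-p_i(v')$ for all $i$ and all $v,v'$ in the box. It is \emph{individually rational (IR)} if the left side is always nonnegative. It is \emph{ex-post IR} if a truthful bidder never pays more than her value for what she receives.
\end{definition}

$\OPT$ is the supremum of the revenues of BIC, IR mechanisms designed with full knowledge of the priors. A mechanism that uses samples must be BIC and IR for every invariant prior, in expectation over its samples. Its payments must lie in $[0,W]$, which excludes unbounded side bets on the samples. Running times are also polynomial in the bit length of the generators and values. We assume that rational probabilities can be sampled exactly.

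The \emph{support} of a permutation is the set of points it moves. A subgroup is \emph{subnormal} if it is reached by a chain of subgroups, each normal in the previous one. A group is \emph{perfect} if it equals its commutator subgroup. We use the following facts.
\begin{itemize}
\item A primitive group of degree $d$ that does not contain $A_d$ has order less than $4^d$~\cite{PS}.
\item For $d\ge7$, the group $A_d$ is simple, its automorphisms are conjugations in $S_d$, and every nontrivial subgroup of $S_d$ that it normalizes contains it. A set of $3$-cycles whose supports form a connected hypergraph generates the alternating group on their union~\cite{DM}.
\item Given generators, one can compute orbits, block systems, pointwise stabilizers, commutator subgroups, and kernels and preimages under induced actions, all in polynomial time~\cite{Ser}.
\end{itemize}

\section{Overview of our Approach}\label{sec:overview}

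\noindent\textbf{A First Attempt.} One can sample types, close the sample under $G$, and write a linear program with one lottery per sampled type. There are two obstacles. We must know how many samples to take. We must also separate the incentive constraints, which means computing $\max_{g\in G}v\cdot gx$. We call this \emph{alignment}. It is NP-hard in general: for $S_a$ acting on pairs it contains the clique problem. We therefore look for a part of $G$ that is easy to align and is as useful as all of $G$.

\begin{definition}[Catalog]
Catalogs and their groups are defined recursively. A single item is a catalog with the trivial group. A \emph{list} of catalogs on disjoint sets of items is a catalog, and its group is the direct product of their groups. A \emph{bank} consists of disjoint copies of one catalog, with fixed identifications. Its group is generated by the groups of the individual copies and all permutations of the copies.
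\end{definition}

\noindent\textbf{Structural Result 1:} \emph{Large Groups Contain Banks.} We show that a group either has at most exponential order, or contains every even permutation of the rows of some tall table of items, with all other items fixed (Lemma~\ref{lem:find}). We keep one row of the table and repeat. The tables found in this way become the banks of a catalog.

\medskip\noindent\textbf{Structural Result 2:} \emph{The Catalog Suffices.} The symmetries that the catalog misses are few enough to be defeated by a union bound, if values are specified to polynomially finer precision. The catalog can be deep, so we cannot afford to lose a constant factor at each level. A potential function charges the losses in the lower bound to the savings in the upper bound. The outcome is the following.

\begin{theorem}[Catalog Theorem]\label{thm:cat}
Given generators of $G\le S_n$ and an integer $T\ge64$, one can compute in polynomial time a set $\Omega\subseteq[n]$, a catalog on $\Omega$ with group $H$, and a rational $\nu\in[1,n]$ such that:
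\begin{enumerate}
\item[(a)] Every element of $H$ is the restriction to $\Omega$ of an element of $G$. The set $\Omega$ omits at most a $4/T$ fraction of each orbit of $G$.
\item[(b)] For every scale vector there are at most $T^{7\nu}$ vectors, supported on $\Omega$, whose $H$-images come within $\ell_1$-distance $7W/T$ of every point of the box.
\item[(c)] Let $Q=T^{52}$. There are a scale vector and at least $T^\nu$ colorings $f\in[Q]^n$ such that, for any two of them $f\ne f'$ and any $g\in G$, the colorings $f$ and $gf'$ differ on items of total scale at least $W/2$.
\end{enumerate}
\end{theorem}

Babai and Pyber~\cite{BP} showed that a group with subexponentially many orbits on subsets must have a large alternating composition factor. Approximate orbits of tree automorphism groups appear in Vershik's entropy theory of filtrations~\cite{Ver}. Theorem~\ref{thm:cat} concerns approximate orbits of arbitrary groups, and it is constructive. Its proof uses the recursion of Luks~\cite{Luks}, an isolation of composition factors in the style of Wielandt~\cite{Wie}, and the classical commutator trick of Jordan and Bochert (see~\cite{DM}).

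\medskip\noindent\textbf{From Catalogs to Mechanisms.} Alignment in a catalog reduces to bipartite matching, so the linear program can be solved for $H$. Part (b) bounds the number of samples. The replica--surrogate reduction of~\cite{HKM,DW,RW} then makes the mechanism exactly BIC for the true prior. For the lower bound we turn the colorings of part (c) into types that can be served by personalized lotteries, following the idea of~\cite{DHN}.

\section{Finding the Catalog}\label{sec:catalog}

\subsection{Grids}

An \emph{atomic group} is a permutation group $\Gamma$ on a set $Y$, with a $\Gamma$-invariant partition of $Y$ into \emph{atoms} and $\Gamma$-invariant integer weights $b_x\ge|x|$ on the atoms. If $S$ is a union of atoms, let $B(S)=\sum_{x\subseteq S}b_x^2$.

\begin{definition}[Grid]
A \emph{grid} is a subset of $Y$ labelled by $[k]\times[w]$, in which each of the $k$ rows is a union of atoms. We require that for every even $\sigma\in S_k$, the map $(i,u)\mapsto(\sigma i,u)$, extended by the identity off the grid, belongs to $\Gamma$. Let $\beta\ge w$ be the total weight of the atoms in a row. The grid is \emph{tall} if $k\ge T\beta$.
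\end{definition}

\begin{lemma}\label{lem:find}
There is a polynomial-time algorithm that, given an atomic group, either finds a tall grid or correctly reports that $|\Gamma|\le T^{7B(Y)}$.
\end{lemma}

Consider the elements of $\Gamma$ that are supported on rows $1,2,3$ of a tall grid and map each of these rows to itself. The \emph{twist group} $P\le S_w$ is the group that they induce on row $1$. By conjugation, any ordered triple of distinct rows gives the same $P$.

\begin{lemma}\label{lem:tidy}
From a tall grid one can compute in polynomial time a tall grid $Z$, with first row $R$, such that any two $\Gamma$-images of $R$ are equal or disjoint, any two $\Gamma$-images of $Z$ are equal or disjoint, and $|P|\le T^{7B(R)}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:group}. Fix such a $Z$. Let $Z^1,Z^2,\dots$ be its distinct images, each labelled through a fixed element of $\Gamma$ that maps $Z$ to it. An element $g\in\Gamma$ maps $Z^\alpha$ to some $Z^{\alpha'}$ by a rule $(i,u)\mapsto(\pi i,\tau_iu)$. We call the $\tau_i\in S_w$ its \emph{column maps} on $Z^\alpha$.

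Let $Y'$ be $Y$ without rows $2,\dots,k$ of every $Z^\alpha$. The \emph{reduced group} $\Gamma'$ is the group induced on $Y'$ by the elements that preserve $Y'$. Let $Y^\circ$ be $Y$ without the last two rows of every $Z^\alpha$. The \emph{parallel extension} of $g'\in\Gamma'$ to $Y^\circ$ agrees with $g'$ on $Y'$, and for each $i\le k-2$ it acts on the $i$th rows as $g'$ acts on the first rows.

\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item[(i)] The column maps of an element of $\Gamma$ on any one $Z^\alpha$ lie in a single coset $\tau P$.
\item[(ii)] Every parallel extension, and every permutation of the first $k-2$ rows of one $Z^\alpha$, is the restriction to $Y^\circ$ of an element of $\Gamma$.
\item[(iii)] Generators of $\Gamma'$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By the choice of labels we may assume that $g$ preserves $Z$. Let $\sigma$ be the $3$-cycle $(i\ i'\ i'')$ of rows, and let $\tilde\sigma=(\pi i\ \pi i'\ \pi i'')$. Then $g^{-1}\tilde\sigma^{-1}g\sigma$ is supported on rows $i,i',i''$ and preserves each of them. It acts on row $i$ as $\tau_i^{-1}\tau_{i'}$, which therefore lies in $P$.

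(ii) An odd permutation of rows becomes even when the last two rows are also swapped. Now let $g$ preserve $Y'$. Precompose it with even row permutations that fix the first rows, so that it maps $i$th rows to $i$th rows for all $i\le k-2$. Then, for each $Z^\alpha$ and each $2\le i\le k-2$, precompose with an element supported on rows $i,k-1,k$ that acts on row $i$ as $\tau_i^{-1}\tau_1\in P$.

(iii) Take the kernel of the action on $\{Z^1,Z^2,\dots\}$, and within it the stabilizer of every first row in the action on rows. Add the generators of $\Gamma$, each corrected by even row permutations so that it preserves $Y'$. Together these generate the stabilizer of $Y'$.
\end{proof}

\subsection{The Construction, and Proof of Theorem~\ref{thm:cat}(a)}

We maintain an atomic group $\Gamma_t$ on a set $Y_t\subseteq[n]$. We also maintain a partition $X_t$ of $[n]$ into \emph{roots}, one for each atom. Initially $\Gamma_0=G$, and atoms and roots are single items of weight $1$.

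At stage $t$ we run the algorithm of Lemma~\ref{lem:find}, and stop if it returns no grid. Otherwise we apply Lemma~\ref{lem:tidy}. For each $Z^\alpha$ we merge the roots of its atoms into a new root $z$. The merged roots are the \emph{children} of $z$. They are arranged in $k_z=k$ rows, each of weight $\beta_z=\beta$. The atom of $z$ is the whole first row of $Z^\alpha$, and its weight is $b_z=2\beta_z$. We put $Y_{t+1}=Y_t'$ and $\Gamma_{t+1}=\Gamma_t'$. The set $Y_t$ shrinks, so there are at most $n$ stages.

The sets that are roots at some time form a forest. We call them \emph{nodes}, and call two sets \emph{conjugate} if an element of $G$ maps one to the other.

\begin{observation}\label{obs:forest}
$G$ permutes $X_t$, and induces on it the same group that $\Gamma_t$ induces on the atoms. In particular, the nodes created at one stage are conjugate, and so are all their rows. For every item $j$, the internal nodes $z\ni j$ satisfy $\sum_z1/\beta_z\le2$.
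\end{observation}
\begin{proof}
Even row permutations turn any element of $\Gamma_t$ into one that preserves $Y_{t+1}$, without changing its action on the new roots. The first claim follows by induction. The last holds because $\beta_z$ at least doubles from a node to its parent.
\end{proof}

Let $\Omega$ consist of the items that do not lie in the last two rows of any node. For any scale vector, the rows of a node have equal scale. So the omitted items have total scale at most
\begin{equation}\label{eq:omit}
\sum_z\frac{2\,\omega(z)}{k_z}\le\frac2T\sum_j\omega_j\sum_{z\ni j}\frac1{\beta_z}\le\frac{4W}T .
\end{equation}
Taking $\omega$ to be the indicator of an orbit gives the second claim of part (a).

We build the catalog from the last stage backwards. At stage $t$ we have a catalog on a union of atoms $\Omega_t\subseteq Y_t$. Each of these atoms appears in it as a list of single items, and every element of its group $H_t$ is a restriction of an element of $\Gamma_t$. At the last stage we take the list of all atoms, whose group is trivial.

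To pass from $t+1$ to $t$, consider each $Z^\alpha$ whose first row lies in $\Omega_{t+1}$. Replace that row by the bank of rows $1,\dots,k-2$, each viewed as the list of its atoms. The identifications in the existing banks are induced by elements of $H_{t+1}$. They therefore take first rows to first rows, and we extend them in parallel. The new group $H_t$ is generated by the parallel extensions of $H_{t+1}$ and the permutations within the new banks. By Lemma~\ref{lem:lift}(ii), these are restrictions of elements of $\Gamma_t$.

At $t=0$ we have $\Omega_0=\Omega$, and we put $H=H_0$. This proves part (a). In the final catalog, each internal node that meets $\Omega$ has become a bank, whose copies are the lists of its children in the first $k_z-2$ rows.

\section{The Effective Number of Items}\label{sec:count}

We attach two numbers to every node. A single item has $N_x=T$ and $\nu_x=1$. For an internal node $z$ with $k$ rows, let $x$ range over the children in one row, and put
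\[
M=\prod_xN_x,\qquad q=\max\{1,\lfloor k/M^2\rfloor\},\qquad s=\frac kq,\qquad
N_z=\binom{M+\lfloor s\rfloor}{M},\qquad \nu_z=s\sum_x\nu_x .
\]
We add the subscript $z$ to $M,q,s$ when needed. Conjugate nodes receive the same numbers. Informally, a row can look $M$ different ways, so more than about $M^2$ rows carry no further information. We define
\[
\nu(G,T)=\sum_{x\text{ a final root}}\nu_x\in[1,n].
\]
Induction gives $N_x\ge Tb_x$, since $M\ge\sum_xN_x\ge T\beta$ and $N_z\ge\binom{M+2}2\ge2M$. Hence at every internal node
\begin{equation}\label{eq:params}
M\ge T\beta,\qquad s\ge\min\{k,M^2\}\ge T\beta,\qquad\lceil s\rceil\le2M^2 .
\end{equation}

\subsection{Covering with the Catalog}

\begin{lemma}\label{lem:cover}
Theorem~\ref{thm:cat}(b) holds with $N=\prod_{x\text{ a final root}}N_x$ in place of $T^{7\nu}$.
\end{lemma}
\begin{proof}
Take $v$ in the box and set it to zero off $\Omega$. Round each remaining $v_j$ to one of $T$ values, at a cost of at most $\omega_j/T$. Then process the banks from the bottom up, maintaining that the rounded vector on a node $x$ lies in one of $N_x$ fixed orbits of its catalog's group.

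At a bank $z$, each copy lies in one of $M$ classes, where we use the same classes for all copies. Round the number of copies in each class down to a multiple of $q$, and set the surplus copies to zero. Up to the group of the bank there are now at most $\binom{M+\lfloor s\rfloor}M$ possibilities. At most $M(q-1)\le k/M$ rows were set to zero, at a cost of at most $\omega(z)/(T\beta_z)$. By~\eqref{eq:omit} and Observation~\ref{obs:forest}, the total cost is at most $(4+1+2)W/T$.
\end{proof}

\subsection{Packing against the Whole Group}

For a node $x$ and an item $j\in x$, let $\omega^x_j$ be the product of $1/q_z$ over the internal nodes $z$ with $j\in z\subseteq x$. Then $\sum_j\omega^x_j=\nu_x$. Let $f$ and $f'$ be colorings of conjugate nodes $x$ and $x'$ with $Q$ colors. Their \emph{agreement} is
\[
A(f,f')=\max_{g\in G:\ gx=x'}\ \sum_{j\in x}\omega_j^x\,\mathbf 1[f(j)=f'(gj)].
\]
It does not change if either coloring is moved by an element of $G$.

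We define a random coloring of each node recursively. An item receives a uniformly random color. For an internal node, split the rows into $\lceil s\rceil$ batches of at most $q$ rows. Color the children in the first row of every batch independently. Copy these colorings to the corresponding children in the other rows of the batch, using elements of $G$. Here children correspond if their atoms occupy the same columns. Corresponding children are conjugate by Observation~\ref{obs:forest}.

Let $\Psi_x$ be the maximum of $\E_f\,Q^{A(f,f')}$, where $f$ is the random coloring of a conjugate of $x$, and $f'$ is any fixed outcome of the random coloring of a conjugate of $x$. For an item, $\Psi_x\le2$.

\begin{lemma}\label{lem:moment}
If $z$ was created from a grid of width $w$ with twist group $P$, then
\[
\Psi_z\le w!\,\Big(\lceil s\rceil\,|P|\prod_x\Psi_x\Big)^{s},
\]
where $x$ ranges over the children in one row.
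\end{lemma}
\begin{proof}
Fix an outcome $f'$ on a conjugate $z'$, and consider $g\in G$ with $gz=z'$. By Observation~\ref{obs:forest} and Lemma~\ref{lem:lift}(i), $g$ matches the children in each row of $z$ with those in a row of $z'$, according to column maps from a single coset $\tau P$. At most $w!$ cosets occur.

Fix one of them. For a batch $e$ of $z$, let $A_e$ be the largest total agreement of the children in its first row with those in the first row of a batch of $z'$. The maximum is over the $\lceil s\rceil$ batches of $z'$ and the $|P|$ maps in the coset. The children are colored independently, so
\[
\E\,Q^{A_e}\le\lceil s\rceil\,|P|\prod_x\Psi_x .
\]
All rows in a batch are copies of the first. So every $g$ with this coset achieves agreement at most $\sum_e\theta_eA_e$, where $\theta_e=|e|/q\le1$ and $\sum_e\theta_e=s$. The $A_e$ are independent, and $\E\,Q^{\theta_eA_e}\le(\E\,Q^{A_e})^{\theta_e}$ by concavity. Summing over the cosets proves the lemma.
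\end{proof}

The next lemma ties the two counts together. The factor $\lceil s\rceil$ per batch, lost in Lemma~\ref{lem:moment}, is paid for by the amount by which $N_z$ falls short of $M^s$.

\begin{lemma}\label{lem:potential}
Every node satisfies $\Phi_x:=\log\Psi_x+2\log N_x+10\,\ell\,b_x^2\le13\,\ell\,\nu_x$.
\end{lemma}
\begin{proof}
For an item, $\Phi_x\le1+12\ell$. For an internal node it suffices to prove $\Phi_z\le s\sum_x\Phi_x$, with $x$ ranging over one row. Let $B=\sum_xb_x^2\ge\beta$.

We have $\log N_z\le s\log\big(e(1+M/s)\big)\le s\big(3+(\log M-\log s)_+\big)$. We also have
\[
\log\lceil s\rceil+2(\log M-\log s)_+\le2\log M+1 .
\]
This is immediate if $s\le M$, and follows from $\lceil s\rceil\le2M^2$ otherwise. Next, $\log|P|\le7\ell B$ by Lemma~\ref{lem:tidy}. Finally, \eqref{eq:params} gives $\beta^2\le sB/64$, so
\[
\log w!+10\ell b_z^2\le(1+40\ell)\beta^2\le s\ell B .
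\]
Combining these bounds with Lemma~\ref{lem:moment},
\[
\Phi_z\le s\Big(\sum_x\log\Psi_x+2\log M+7+8\ell B\Big)\le s\sum_x\Phi_x ,
\]
because $\log M=\sum_x\log N_x$ and $7\le2\ell B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cat}(b) and (c)]
Sum Lemma~\ref{lem:potential} over the final roots. This gives $N\le T^{7\nu}$, which proves (b) by Lemma~\ref{lem:cover}. Lemma~\ref{lem:potential} also shows that all the $N_x$ have polynomially many bits, so $\nu$ is computable in polynomial time.

For (c), let $\omega$ agree with $\omega^x$ on each final root $x$. It is $G$-invariant, and $W=\nu$. Color the final roots independently, and define the agreement $A$ of two colorings of $[n]$ as above, maximizing over all of $G$. The construction stopped, so $G$ induces at most $T^{7\sum_xb_x^2}$ permutations of the final roots. Thus, for any fixed outcome $f'$,
\[
\E_f\,Q^{A(f,f')}\le T^{7\sum_xb_x^2}\prod_x\Psi_x\le T^{13\nu}.
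\]
By Markov's inequality, $\Pr[A(f,f')>\nu/2]\le T^{13\nu}Q^{-\nu/2}=T^{-13\nu}$. We can therefore choose outcomes greedily, with pairwise agreement at most $\nu/2$, until we have at least $T^{13\nu}$ of them.
\end{proof}

\section{Efficient Mechanisms for Invariant Distributions}\label{sec:alg}

Let $H$ fix the items outside $\Omega$. Let $\D_i^\Omega$ be $\D_i$ with the values outside $\Omega$ set to zero. It is $H$-invariant by Theorem~\ref{thm:cat}(a). We call a mechanism \emph{symmetric} if $x_i(hv)=hx_i(v)$ and $p_i(hv)=p_i(v)$ for all $h\in H$.

\subsection{The Optimal Mechanism for a Symmetrized Sample}

\begin{observation}\label{obs:align}
For a catalog group $H$, one can sample a uniform element, and find $h\in H$ maximizing $v\cdot hx$, in polynomial time.
\end{observation}
\begin{proof}
To sample, choose a uniform permutation in each bank. To align a list, align its members separately. To align a bank, first align every copy in $x$ with every copy in $v$, and then compute a maximum-weight perfect matching. There is at most one subproblem for each pair of sub-catalogs.
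\end{proof}

Let $y_{i1},\dots,y_{ir}$ be value vectors supported on $\Omega$. Let $\hat\D_i$ be uniform over the labelled types $(a,h)\in[r]\times H$, where type $(a,h)$ has value vector $hy_{ia}$.

\begin{lemma}\label{lem:lp}
An optimal BIC, IR mechanism for these finite type spaces can be computed and run in time $\mathrm{poly}(n,m,r)$. It is symmetric, allocates only items of $\Omega$, and has explicitly known interim allocations and nonnegative interim payments.
\end{lemma}
\begin{proof}
Take variables $x_{ia}\in[0,1]^\Omega$ and $p_{ia}$, and maximize $\frac1r\sum_{i,a}p_{ia}$ subject to two kinds of constraints.
\begin{itemize}
\item $y_{ia}\cdot x_{ia}-p_{ia}\ge\max\{0,\ y_{ia}\cdot hx_{ia'}-p_{ia'}\}$ for all $i,a,a'$ and all $h\in H$.
\item For each $H$-orbit $O\subseteq\Omega$, consider a single item, and let the bidders have independent uniform types in $[r]\times O$. Some allocation rule must give the item to type $(a,j)$ of bidder $i$ with probability $(x_{ia})_j$.
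\end{itemize}
Observation~\ref{obs:align} separates the first kind. The second is feasibility of a single-item reduced form with independent bidders. It defines a polytope for which separation, and the construction of an implementing rule, take time polynomial in the total number of types~\cite{CDW,AFHHM}. So the program can be solved in polynomial time. At an optimum no $p_{ia}$ is negative. Otherwise every type of bidder $i$ would have positive utility, and all her prices could be raised.

Given a solution and a profile $(a_i,h_i)_i$, allocate each item $j\in O$ by the rule for $O$ at the types $(a_i,h_i^{-1}j)_i$, and charge $p_{ia_i}$. Type $(a,h)$ then has interim allocation $hx_{ia}$, so this mechanism is symmetric, BIC and IR.

Conversely, take any BIC, IR mechanism for $\hat\D$. As in~\cite{DW}, average it: let $x_{ia}$ be the restriction of $\E_h\,h^{-1}x_i(a,h)$ to $\Omega$, and let $p_{ia}=\E_h\,p_i(a,h)$. This preserves revenue and gives the first kind of constraint. For the second, given types $(a_i,j_i)_i$, draw $j\in O$ uniformly and draw each $h_i$ uniformly subject to $h_ij_i=j$. Run the mechanism on $(a_i,h_i)_i$ and award the single item to whoever receives $j$. Conditional on $(a_i,j_i)$, all the permutations are independent and uniform. So bidder $i$ wins with probability $(x_{ia})_{j_i}$.
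\end{proof}

\subsection{Exact Truthfulness: Proof of Part 1 of Theorem~\ref{thm:main}}

We use the replica--surrogate reduction~\cite{HKM,DW,RW}, with alignment in place of the sorting step of~\cite{DW}. Let $\mathcal F_i$ and $\mathcal F_i'$ be priors invariant under a group $H$. Let $\mathcal M$ be a symmetric BIC, IR mechanism for $\mathcal F'$ with revenue $R$, and let $\eta\in(0,1)$. We build a mechanism for $\mathcal F$.

\paragraph{Phase 1: Matching.} For each bidder $i$, do the following.
\begin{enumerate}
\item Place her report at a uniformly random position among $r-1$ fresh draws from $\mathcal F_i$. These $r$ vectors are the \emph{replicas}. Draw $r$ \emph{surrogates} from $\mathcal F_i'$.
\item Give the pair of replica $v$ and surrogate $t$ the weight $\max_hv\cdot hx_i(t)-(1-\eta)p_i(t)$.
\item Compute a maximum-weight matching and its VCG prices, and extend it to a perfect matching. Break all ties using the weight matrix only. Let $t$ be the bidder's surrogate.
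\item With $v$ her report, draw $h_0\in H$ uniformly and find $h_1$ maximizing $(h_0v)\cdot h_1x_i(t)$. Her \emph{representative} is $h_0^{-1}h_1t$.
\end{enumerate}

\paragraph{Phase 2: Allocation.} Run $\mathcal M$ on the representatives. A bidder covered by the maximum-weight matching receives her representative's items. She pays her VCG price plus $(1-\eta)p_i(t)$. Any other bidder receives and pays nothing.

\medskip Let $d_H(v,t)=\min_h\|v-ht\|_1$. Let $\rho_i$ be the expected cost per pair of a cheapest perfect matching, under $d_H$, between $r$ draws from $\mathcal F_i$ and $r$ draws from $\mathcal F'_i$.

\begin{lemma}\label{lem:transfer}
This mechanism is BIC and IR for $\mathcal F$, and earns at least $(1-\eta)R-\frac2\eta\sum_i\rho_i$.
\end{lemma}
\begin{proof}
Suppose that bidder $i$ is truthful. Her position is independent of the list of replicas, so $t$ has law $\mathcal F_i'$. By invariance, $h_0$ is independent of $h_0v$. Both $t$ and $h_1$ depend on $(h_0,v)$ only through $h_0v$. So the representative is uniform on the orbit of $t$, and it too has law $\mathcal F_i'$.

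If the others are truthful, a bidder whose representative is $ht$ therefore has interim allocation $hx_i(t)$. Whatever she reports, her utility from $t$ before the VCG price is at most her true weight for $t$. It equals that weight if she is truthful. BIC and IR now follow from the same properties of VCG.

For the revenue, let a cheapest perfect matching pair replica $v_a$ with surrogate $t_a$, at distance $\delta_a$. Let $U_a\ge0$ be the interim utility of $t_a$ in $\mathcal M$. The pair $(v_a,t_a)$ has weight at least $U_a-\delta_a+\eta p_i(t_a)$. Since $\mathcal M$ is symmetric and BIC, any pair $(v_a,t)$ has weight at most $U_a+\delta_a+\eta p_i(t)$. Comparing the two matchings, the surrogates covered by the maximum-weight matching have total price at least $\sum_ap_i(t_a)-\frac2\eta\sum_a\delta_a$. VCG prices are nonnegative, and the bidder's position is uniform. Taking expectations and summing over $i$ gives the bound.
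\end{proof}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:main}]
We may assume $m<T$. Compute the catalog, and put $r=T^{\lceil7\nu\rceil+2}$. Form $\hat\D_i$ from $r$ samples of $\D_i^\Omega$, and apply Lemma~\ref{lem:lp}. Then apply Lemma~\ref{lem:transfer} with $\mathcal F=\D^\Omega$ and $\mathcal F'=\hat\D$. Only items of $\Omega$ are sold, so the result is BIC and IR for $\D$ when reports outside $\Omega$ are ignored.

By Theorem~\ref{thm:cat}(b), the points of the box supported on $\Omega$ split into at most $T^{7\nu}$ $H$-invariant cells of $d_H$-diameter at most $14W/T$. The cell frequencies of $r$ independent draws differ from their means by at most $\sqrt{T^{7\nu}/r}\le1/T$ in expected total variation. Match within cells first, and pay at most $W$ for any other pair. This gives $\E\rho_i\le17W/T$.

The same argument couples $\D_i^\Omega$ with $\hat\D_i$ at expected $d_H$-cost at most $15W/T$. Align the two coupled vectors and apply one uniform element of $H$ to both. This gives a coupling with the same cost in $\ell_1$. By~\eqref{eq:omit}, the $\ell_1$-Wasserstein distance between $\D_i$ and $\hat\D_i$ is at most $19W/T$ in expectation.

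To bound the optimal revenue for $\hat\D$, use Lemma~\ref{lem:transfer} again, with the trivial group, $\mathcal F=\hat\D$ and $\mathcal F'=\D$. As the number of replicas grows, the matching cost tends to the Wasserstein distance. So the linear program has expected value at least $(1-\eta)\OPT-38mW/(T\eta)$. Our mechanism therefore earns at least
\begin{equation}\label{eq:final}
(1-2\eta)\OPT-\frac{72\,mW}{T\eta}.
\end{equation}
Since $\OPT\le W$, it remains to take $\eta=\Theta(\sqrt{m/T})$.

Finally, each payment lies between zero and the bidder's reported value for her representative's interim allocation. As in~\cite{DW}, we charge instead the same fraction of her reported value for the items she actually receives. Interim payments are unchanged, the mechanism becomes ex-post IR, and payments lie in $[0,W]$.
\end{proof}

\section{The Lower Bound: Proof of Part 2 of Theorem~\ref{thm:main}}\label{sec:lower}

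Take the scale vector and the colorings of Theorem~\ref{thm:cat}(c). If $G$ is transitive, the scale vector is a multiple of the all-ones vector. Normalize it so that $W=1$. Write $\langle y,y'\rangle=\sum_j\omega_jy_jy_j'$ and $\|y\|^2=\langle y,y\rangle$. Put
\[
\gamma=\frac1{32Q^2},\qquad\lambda=\frac\gamma2,\qquad\sigma=\frac\lambda{20}.
\]
Turn each coloring $f$ into the \emph{word} $y=\frac12+\frac f{2Q}\in[\frac12,1]^n$. Distinct words satisfy $\|y'-gy\|^2\ge4\gamma$ for all $g\in G$. By the pigeonhole principle we can keep $N\ge\sigma^2T^\nu$ words whose squared norms differ by at most $\sigma$, and whose totals $\langle y,\mathbf1\rangle$ lie in one interval $[V,V+\sigma]$ with $V\ge\frac12$. For distinct kept words and all $g$,
\begin{equation}\label{eq:cross}
\langle y',gy\rangle\le\|y\|^2-\gamma\le(1-\gamma)\|y\|^2 .
\end{equation}

\paragraph{The priors.} Label each word \emph{low} with probability $\lambda$ and \emph{high} otherwise, independently. Given the labels, the prior picks a word $y$ and an element $g\in G$ uniformly. The value of item $j$ is $\omega_j(gy)_j$, multiplied by $1-\gamma$ if $y$ is low. This prior is $G$-invariant.

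\paragraph{A seller who knows the labels.} She offers the grand bundle at price $V$. For each low word $y$ and each $g$, she also offers the lottery $gy$ at price $(1-\gamma)\|y\|^2\ge\frac15$. By~\eqref{eq:cross} and the Cauchy--Schwarz inequality, no type in the support gets positive utility from a lottery. High types are willing to buy the bundle. Low types value it at most $(1-\gamma)(V+\sigma)<V$, and get zero utility from their own lotteries. Averaged over the labels, her revenue is at least $(1-\lambda)V+\lambda/5$.

\paragraph{A seller with $S$ samples.} Fix $y$, $g$ and all labels except that of $y$. Let $v$ and $(1-\gamma)v$ be the two possible types for this $y$ and $g$. Let $p_{\rm lo}$ be the expected payment of $(1-\gamma)v$ when $y$ is low, and $p_{\rm hi}$ that of $v$ when $y$ is high.

When $y$ is low, IR implies that type $v$ would get utility at least $\gamma p_{\rm lo}$ by reporting $(1-\gamma)v$. The samples under the two labels can be coupled to agree except with probability $S/N$, and utilities lie in $[-1,1]$. So when $y$ is high, the same report gives $v$ at least $\gamma p_{\rm lo}-2S/N$. By BIC, $p_{\rm hi}\le V+\sigma-\gamma p_{\rm lo}+2S/N$. Since $\lambda\le(1-\lambda)\gamma$,
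\begin{equation}\label{eq:uninformed}
(1-\lambda)p_{\rm hi}+\lambda p_{\rm lo}\le(1-\lambda)V+\sigma+2S/N .
\end{equation}
If $S\le\lambda N/40$, the average loss against the informed seller is at least $\lambda/10$. So some labelling has error at least $\lambda/10$.

\paragraph{Description length.} Fix a BIC, IR mechanism that uses no samples and has payments in $[0,1]$. Its loss against the informed seller is an average of $N$ independent variables in $[-1,1]$, one for each word. By~\eqref{eq:uninformed} with $S=0$, each has mean at least $3\lambda/20$. By Hoeffding's inequality, the loss is below $\lambda/10$ with probability at most $\exp(-N\lambda^2/800)$. A family that serves every labelling therefore has at least $\exp(N\lambda^2/800)$ members.

Since $\lambda$ and $\sigma$ are $T^{-O(1)}$, both claims of part 2 follow for a large enough absolute constant $c$. \qed

\medskip For the last item of Remark~\ref{rem:main}, let $G$ be transitive and $\omega=\mathbf 1$. Replace the grand bundle by the option of choosing any $C$ items, and the lottery $gy$ by $(C/n)gy$. In the pigeonhole step, use the average of the $C$ largest coordinates of $y$ as its total. After all amounts of money are divided by $C$, the proof is the same.

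\appendix

\section{Proofs Omitted from Section~\ref{sec:catalog}}\label{app:group}

\begin{observation}\label{obs:comm}
Suppose that the supports of $g$ and $g'$ meet in a set $I$, and that $gI$ and $g'I$ are disjoint from $I$. Then $gg'g^{-1}g'^{-1}$ is the product over $y\in I$ of the disjoint $3$-cycles $(y\ \,gy\ \,g'y)$.
\end{observation}
\begin{proof}
Let $t$ swap $y$ and $gy$ for every $y\in I$. It agrees with $g$ on the support of $g'$, so $gg'g^{-1}=tg't$. The commutator is thus $t\cdot g'tg'^{-1}$, and the second factor swaps $g'y$ and $gy$ for every $y\in I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
\emph{Step 1: a forest of primitive actions.} The vertices are pairs $(K,O)$, where $K\le\Gamma$ and $O$ is an orbit of $K$ with $|O|\ge2$. The top vertices are the pairs $(\Gamma,O)$. At a vertex $l=(K_l,O_l)$, choose a partition of $O_l$ into $d_l\ge2$ blocks that $K_l$ permutes primitively. Call this action $\varphi_l$. The children of $l$ are the pairs $(\ker\varphi_l,O')$ with $O'\subseteq O_l$. Each vertex splits its set into at least $d_l$ parts, so the degrees $d_l$ within an orbit $O$ of $\Gamma$ sum to at most $2|O|$. Call $l$ \emph{giant} if $\varphi_l(K_l)\supseteq A_{d_l}$.

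Number the vertices with parents first. Let $C_0=\Gamma$ and $C_j=C_{j-1}\cap\ker\varphi_j$. This is a subnormal series that ends in the trivial group, and $C_{j-1}\le K_j$. Thus
\[
|\Gamma|=\prod_j|\varphi_j(C_{j-1})|,
\]
and $\varphi_j(C_{j-1})$ is subnormal in $\varphi_j(K_j)$. Call $j$ \emph{heavy} if $d_j>T$ and $\varphi_j(C_{j-1})\supseteq A_{d_j}$. The factor of any other vertex is at most $4^{d_j}$ if it is not giant, at most $T^{d_j}$ if $d_j\le T$, and $1$ otherwise. So the vertices that are not heavy contribute at most $2\ell|Y|$ to $\log|\Gamma|$.

\medskip\emph{Step 2: isolating a heavy vertex.} Say that a subgroup $L$ is \emph{active} at $l$ if $L\le K_l$ and $\varphi_l(L)\ne1$. The sets $O_l$ of the active vertices are disjoint, and $L$ fixes every point outside them.

For a heavy $j$, start with $L=C_{j-1}$. Repeatedly replace $L$ by a proper subgroup of the form $[L,L]$, or $L\cap\ker\varphi_l$ with $l$ active, as long as its image under $\varphi_j$ still contains $A_{d_j}$. This takes polynomial time. The resulting group $L_j$ is perfect and subnormal in $\Gamma$, and $\varphi_j(L_j)=A_{d_j}$. Since $A_{d_j}$ is simple,
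\begin{equation}\label{eq:isolated}
\varphi_j(L_j\cap\ker\varphi_l)=1\quad\text{whenever $L_j$ is active at $l$.}
\end{equation}
We claim that for every vertex $l$,
\begin{equation}\label{eq:product}
\prod_{j\text{ heavy}:\ L_j\text{ active at }l}\frac{d_j!}2\ \le\ |\varphi_l(K_l)| .
\end{equation}
The right side is the product over all $j$ of the indices
\[
\frac{|\varphi_l(K_l\cap C_{j-1})|}{|\varphi_l(K_l\cap C_j)|}
=\frac{|\varphi_j(K_l\cap C_{j-1})|}{|\varphi_j(\ker\varphi_l\cap C_{j-1})|}.
\]
If $L_j$ is active at $l$, the last numerator is at least $d_j!/2$. So it suffices to show that $E_0=\ker\varphi_l\cap C_{j-1}$ has trivial image under $\varphi_j$. Suppose not. As $L_j$ normalizes $E_0$, the image contains $A_{d_j}$. So does the image of every $E_{i+1}=[E_i,L_j]\le E_0$. Because $L_j$ is subnormal, $E_i\le L_j$ for large $i$. This contradicts~\eqref{eq:isolated} and proves~\eqref{eq:product}.

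Consider the heavy $j$ for which $L_j$ is active at some vertex that is not giant. By~\eqref{eq:product}, their numbers $d_j!/2$ multiply to at most $4^{2|Y|}$. Since $d_j!\le(d_j!/2)^2$, they contribute at most $8|Y|$ to $\log|\Gamma|$.

Call the other heavy vertices \emph{regular}. Let $j$ be regular and $L_j$ active at $l$. Then $\varphi_l(L_j)$ is a nontrivial perfect subnormal subgroup of $A_{d_l}$ or $S_{d_l}$, so it is the simple group $A_{d_l}$. By~\eqref{eq:isolated}, $\varphi_l$ and $\varphi_j$ have the same kernel on $L_j$, and $d_l=d_j$. We can therefore number the blocks at $l$ so that the two actions agree on $L_j$. By~\eqref{eq:product}, no vertex is active for two regular $j$.

Let $R_a$ be the union of the blocks numbered $a$ at the active vertices of $L_j$. Then $L_j$ is supported on $R_1,\dots,R_{d_j}$ and permutes these sets as $A_{d_j}$. Let $w_j=|R_1|$, and let $\beta_j\ge w_j$ be the total weight of the atoms that meet $R_1$.

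\medskip\emph{Step 3: if some regular $j$ has $d_j>T\beta_j$, we find a tall grid.} Choose an odd prime $p$ with $\beta_j<p\le2\beta_j+1$. Any $p$-cycle of the sets $R_a$ is induced by an element $g\in L_j$ whose order is a power of $p$, namely a suitable power of any preimage. Such a $g$ fixes pointwise every invariant set of size less than $p$. So its support is exactly the $p$ sets that it moves.

Suppose that $g$ moves $R_1$. An atom that meets $R_1$ has size less than $p$ and is not fixed pointwise. Hence $g$ maps it to a different atom, and it lies in the support of $g$. Now take two such elements $g,g'$ whose cycles share only $R_1$. It follows that $R_1$ is a union of atoms, and hence so is every $R_a$.

We may prescribe $gR_1=R_a$ and $g'R_1=R_{a+1}$. By Observation~\ref{obs:comm}, the commutator has order $3$, cycles $R_1,R_a,R_{a+1}$, and fixes everything else. Do this for $a=2,4,6,\dots$, and label $R_a$ and $R_{a+1}$ from $R_1$ through that commutator. These $3$-cycles generate all even permutations of at least $d_j-1\ge T\beta_j$ rows. This is a tall grid.

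\medskip\emph{Step 4: otherwise $\Gamma$ is small.} Let $b_j^*$ be the largest weight of an atom that meets $R_1$. Every regular $j$ now has $d_j\le T\beta_j\le Tw_jb_j^*$. So its contribution to $\log|\Gamma|$ is at most $d_j\ell+d_j\log w_j+d_j\log b_j^*$. The first terms sum to at most $2\ell|Y|$.

For the second terms, charge $(\log w_j)/w_j\le2/\sqrt{w_j}$ to each of the $d_jw_j$ points that $L_j$ moves. A point is charged at most once for each vertex containing it, and $w_j$ is at least the size of a block of that vertex. These sizes at least double from a vertex to its parent. So each point is charged at most $\sum_{i\ge0}2\cdot2^{-i/2}<7$.

For the third terms, assign $j$ to an active vertex whose points lie in atoms of weight $b_j^*$. This assignment is injective and preserves degrees, and atom weights are constant on orbits of $\Gamma$. So these terms sum to at most $2\sum_x|x|\log b_x\le2B(Y)$.

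Since $|Y|\le B(Y)$ and $\ell\ge6$, we conclude that $\log|\Gamma|\le(4\ell+17)B(Y)\le7\ell B(Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tidy}]
We establish the three properties in turn. In the first two steps, a failure produces a tall grid of smaller width, and we restart with it.

\emph{Rows.} Generate the images of the first row $R$. Either they are pairwise equal or disjoint, or within polynomially many steps we find $g$ such that $I=R\cap gR$ is neither empty nor all of $R$. In the second case, $I$ is a union of atoms. Let $I_i$ be its copy in row $i$.

The image of the grid under $g$ is a grid. In it, choose a $3$-cycle $\sigma'$ of $gR$ and two rows disjoint from $R$. All but at most $3w$ rows of the original grid avoid the support of $\sigma'$. Let $i,i'$ be two such rows, and let $\sigma$ be the $3$-cycle $(1\ i\ i')$ of rows. The supports of $\sigma$ and $\sigma'$ meet in $I$. By Observation~\ref{obs:comm}, $\Gamma$ contains the $3$-cycle of $I_1,I_i,\sigma'I$ that fixes everything else. The same holds with $i'$ in place of $i$. These two elements generate the $3$-cycle of $I_1,I_i,I_{i'}$, acting column by column. Conjugating by even row permutations shows that $I_1,\dots,I_k$ form a tall grid of smaller width.

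\emph{Twists.} Now $\Gamma$ acts on the images of $R$, so we can compute $P$ from a pointwise stabilizer and a kernel. Apply Lemma~\ref{lem:find} to $P$, as an atomic group on $R$. If it returns no grid, $P$ satisfies the required bound. Suppose it returns one. The even row permutations of that grid form a perfect group, so they lie in $[P,P]$. Any two elements of $P$ are induced by row-preserving elements of $\Gamma$ supported on rows $\{1,2,3\}$ and $\{1,4,5\}$ respectively. The commutator of these is supported on $R$. So $[P,P]$, extended by the identity, lies in $\Gamma$. The new grid is thus a tall grid for $\Gamma$ of smaller width.

\emph{Grids.} Generate the images of the grid $Z$. If two of them overlap without being equal, we obtain an image that shares a row $R_i$ with $Z$ and has a row $R'$ outside $Z$. Let $\sigma'$ be a $3$-cycle of rows of that image with $\sigma'R_i=R'$. Take rows $R_a,R_b$ of $Z$ outside its support. Conjugating the $3$-cycle of $R_i,R_a,R_b$ by $\sigma'$ gives a $3$-cycle of $R',R_a,R_b$. It preserves columns if we label $R'$ from $R_i$ through $\sigma'$. So $Z\cup R'$ is a tall grid with the same first row and the same twist group. We add rows in this way until the images are pairwise equal or disjoint.
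\end{proof}

\section{Proofs of Corollaries~\ref{cor:class}, \ref{cor:ex} and \ref{cor:mhr}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Clearly (i) implies (ii). Part 2 of Theorem~\ref{thm:main} shows that (ii) implies (iii), and part 1 shows that (iii) implies (i). The vectors $(\omega_jf_j/Q)_j$ obtained from Theorem~\ref{thm:cat}(c) have $G$-orbits at pairwise distance at least $W/(2Q)$. Together with parts (a) and (b), this gives
\begin{equation}\label{eq:sandwich}
\Cov(G,7/T)^{1/7}\le T^{\nu(G,T)}\le\Cov(G,T^{-53}).
\end{equation}
So (iii) and (iv) are equivalent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Suppose that one copy in a bank is covered by $M$ classes at relative radius $\rho$. Then the bank is covered by $(3/\delta)^M$ classes at radius $\rho+\delta$. To see this, take a maximal $\delta$-separated set, in $\ell_1$, of the possible frequency vectors.

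(a) Use $\delta=\epsilon2^{-t}$ at level $t$. Then $\Cov(G,2\epsilon)\le F_d$, where $F_0=\lceil6/\epsilon\rceil$ and $F_{t+1}=F_t^{F_t}$. We have $\log^*F_d\le d+O_\epsilon(1)$. So if $\log^*n-d\to\infty$, then $F_d\le n$ for large $n$.

For the converse, note that nodes and rows are blocks of $G$, and hence subtrees. The rows of a node are permuted primitively, so $k=a$. By tallness a row has fewer than $a$ children, hence exactly one. Thus the construction merges the levels of the tree one at a time from the bottom. The number $\nu$ is a product with one factor per level, namely $s\ge1$ for a merged level and $a$ for any other. A merged level has $s<a$ only if $M^2<a$, and then the next value of $M$ is at least $2^M$. The values of $M$ increase from $T$. So the number $t$ of such levels is at most $\max\{0,\log^*n-\log^*T+1\}$.

If $\log^*n-d$ is bounded above along a subsequence, a large fixed $T$ gives $t\le\min\{d-1,\log^*n\}$ there. Then $\nu\ge a^{d-t}\ge n^{1/(1+\log^*n)}$, which is not $O(\log n)$.

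(b) The subgroup $S_b$ is the group of a bank of lists of $a$ items. So $\log\Cov(G,2\epsilon)\le\lceil1/\epsilon\rceil^a\log(3/\epsilon)$, which is $o(\log n)$ if $a=o(\log\log n)$.

For the converse, if the construction finds no grid then $\nu=n$. Otherwise, consider its first grid. An element of order $3$ moves all items of three titles or all items of three formats. Hence $w\ge a$. Also, a block of $G$ that contains such a support is all of $[n]$, so $kw=n$. Thus $\nu=sw\ge\min\{n,T^{2a}\}$. If $a\ge\alpha\log\log n$ infinitely often for some $\alpha>0$, this is not $O(\log n)$ for a large fixed $T$.

(c) These groups have order at most $4^n$, by~\cite{PS} and Dixon's bound for solvable groups (see~\cite{DM}). A uniformly random coloring in $[Q]^n$ agrees with a fixed one on more than $n/2$ items with probability at most $2^nQ^{-n/2}$. A union bound over $G$ and a greedy choice give the conclusion of Theorem~\ref{thm:cat}(c) with $T=64$, $\omega=\mathbf1$ and $n$ in place of $\nu$. Now apply Section~\ref{sec:lower}.
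\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mhr}]
A nonnegative MHR variable $X$ with mean $\mu$ satisfies $\Pr[X\ge\mu]\ge1/e$ and $\E(X-t)_+\le\mu e^{-t/\mu}$~\cite{BarP}. Let $\mu_j=\max_i\E v_{ij}$. Offering each item $j$ at price $\mu_j$ to a bidder with that mean shows that $\OPT\ge\sum_j\mu_j/e$.

Run the algorithm of Section~\ref{sec:alg}, which never uses $\omega$. Lemmas~\ref{lem:lp} and~\ref{lem:transfer} do not need bounded values. For the analysis put $\omega_j=\mu_j\ln T$. Truncating a draw to the box moves it by at most $\sum_j\mu_j/T\le W/T$ in expectation. So~\eqref{eq:final} holds with a larger constant, and $W\le e\ln T\cdot\OPT$. For constant $m$, take $\eta=\epsilon/4$ and a large constant $T$.

For $m\ge e^{1/\epsilon}$ identically distributed bidders, competition alone suffices, as in~\cite{CH}. Run a second-price auction for each item. Let $X_1\ge X_2\ge\cdots$ be the values for an item, and let $\psi$ be the reciprocal of their hazard rate. The $i$th spacing from the top has mean $\E\psi(X_i)/i\ge\E\psi(X_1)/i$. Summing over $i$ gives $\E[X_1-X_2]\le\E X_1/\ln m$. So these auctions earn at least a $1-\epsilon$ fraction of the optimal welfare.
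\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AFHHM} S. Alaei, H. Fu, N. Haghpanah, J. Hartline and A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. EC 2012.
\bibitem{BP} L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. \emph{J. Combin. Theory Ser. A} 66, 1994.
\bibitem{BarP} R. Barlow and F. Proschan. \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{BM} S. Bikhchandani and D. Mishra. Rank-preserving multidimensional mechanisms: an equivalence between identical-object and heterogeneous-object models. arXiv:2209.10137.
\bibitem{CDW} Y. Cai, C. Daskalakis and S. M. Weinberg. A constructive approach to reduced-form auctions with applications to multi-item mechanism design. arXiv:1112.4572. Preliminary version in STOC 2012.
\bibitem{CH} Y. Cai and Z. Huang. Simple and nearly optimal multi-item auctions. SODA 2013.
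\bibitem{DW} C. Daskalakis and S. M. Weinberg. On optimal multi-dimensional mechanism design. arXiv:1112.4006.
\bibitem{DM} J. Dixon and B. Mortimer. \emph{Permutation Groups}. Springer, 1996.
\bibitem{DHN} S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. WINE 2014.
\bibitem{GW} Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. FOCS 2018.
\bibitem{HKM} J. Hartline, R. Kleinberg and A. Malekian. Bayesian incentive compatibility via matchings. SODA 2011.
\bibitem{KMSSW} P. Kothari, D. Mohan, A. Schvartzman, S. Singla and S. M. Weinberg. Approximation schemes for a unit-demand buyer with independent items via symmetries. FOCS 2019.
\bibitem{LSX} T. Lin, Y. Shi and H. Xie. Computing near-optimal auctions with linear-size menus. arXiv:2612.30903.
\bibitem{LLW} B. Liu, Z. Liu and Z. Wang. Optimal multi-item auctions with i.i.d.\ values. arXiv:2610.11051.
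\bibitem{Luks} E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. \emph{J. Comput. System Sci.} 25, 1982.
\bibitem{Mye} R. Myerson. Optimal auction design. \emph{Math. Oper. Res.} 6, 1981.
\bibitem{PS} C. Praeger and J. Saxl. On the orders of primitive permutation groups. \emph{Bull. London Math. Soc.} 12, 1980.
\bibitem{RW} A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. EC 2015.
\bibitem{Ser} \'A. Seress. \emph{Permutation Group Algorithms}. Cambridge University Press, 2003.
\bibitem{Ver} A. Vershik. The theory of filtrations of subalgebras, standardness, and independence. \emph{Russian Math. Surveys} 72, 2017.
\bibitem{Wie} H. Wielandt. Eine Verallgemeinerung der invarianten Untergruppen. \emph{Math. Z.} 45, 1939.
\end{thebibliography}

\end{document}
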